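\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\mathrm{poly}}

\title{A polynomial-time algorithm for the quadratic matrix equation of a random walk in the quarter plane, with an application to stationary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equation $A_1X^2+A_0X+A_{-1}=0$ is considered, where the coefficients are the infinite tridiagonal quasi-Toeplitz matrices of a nearest-neighbour random walk in the quarter plane with rational transition probabilities. We prove that any entry of the minimal nonnegative solution $G$ can be computed with absolute error $2^{-N}$ in time polynomial in $N$ and in the bit length of the probabilities and of the indices. No assumption is made on drift, recurrence or irreducibility. The algorithm minimizes the defect of the kernel equation over an explicit space of piecewise exponential functions. The same bound holds for the discounted Green function of any such walk. It also holds for the stationary probabilities, provided that the walk is locally irreducible and satisfies the classical ergodicity conditions.
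\end{abstract}

\section{Introduction}
Consider the quadratic matrix equation
\begin{equation}\label{eq:qme}
A_1X^2+A_0X+A_{-1}=0,
\end{equation}
where $A_{-1}=-B_{-1}$, $A_0=I-B_0$, $A_1=-B_1$, and
\[
B_h=\begin{bmatrix}
b_{h,0}&b_{h,1}\\ a_{h,-1}&a_{h,0}&a_{h,1}\\ &\ddots&\ddots&\ddots
\end{bmatrix},\qquad h=-1,0,1,
\]
with rows and columns numbered from $0$. The numbers $a_{h,l}$ and $b_{h,l}$ are the probabilities of the step $(h,l)$ of a random walk in the interior of the quarter plane and on the horizontal axis, respectively. The minimal nonnegative solution $G$ is the basic object of the matrix-analytic method \cite{lr}. The entry $(G^i)_{jk}$ is the probability that the walk started at $(i,j)$ reaches the vertical axis, and that it first does so at $(0,k)$.

For coefficients of finite size, $G$ can be approximated in time polynomial in the length of the input and in the number of digits. This was proved by Etessami, Wojtczak and Yannakakis \cite{ewy} with unit-cost arithmetic, and by Stewart, Etessami and Yannakakis \cite{sey} in the Turing model. We know of no such result for \eqref{eq:qme}, where truncation of the coefficients is unreliable \cite{lt}.

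The available algorithms store $G$ as a Toeplitz matrix plus a low-rank correction and, where needed, a limit part. They include cyclic reduction \cite{bmm18}, fixed point and Newton iterations \cite{bmmr,bmm20}, and the defect-correction doubling algorithm of Bini and Meini \cite{bm}. The last of these needs few iterations, but the stored objects grow near null recurrence: in the hardest test of \cite{bm} the correction has size $15320\times2059$. In fact, this format cannot lead to a polynomial bound. Suppose that the interior steps are $(1,-1)$ and $(-1,1)$, each with probability $1/2$, and that $b_{1,0}=1$. Then $G_{j,j+1}=j/(j+1)$, and an error less than $2^{-N}$ in the infinity norm requires a correction of rank at least $2^N$.

In this paper we prove that every entry of $G$, and of its powers, can be approximated in polynomial time, for every choice of rational probabilities (Theorem~\ref{th:G}). The indices and the exponent are written in binary. The walk may be transient, null recurrent or reducible, and its probabilities and drifts may be exponentially small. The result is derived from an algorithm for the discounted Green function (Theorem~\ref{th:green}). The same algorithm gives the stationary probabilities of locally irreducible walks that satisfy the ergodicity conditions of \cite{fmm}, including those with zero drift (Theorem~\ref{th:pi}).

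We take from \cite{bm} the idea of computing with the defect of an approximation, but we measure the defect in the kernel equation rather than in \eqref{eq:qme}. Least squares methods were used for reflected Brownian motion by Dai and Harrison \cite{dh}. The kernel equation, its reduction to a first order difference equation, and the elliptic integral that turns the shift into a translation are classical \cite{fim}. They do not by themselves give a polynomial algorithm, because the shift may be exponentially small and its iteration may involve factors of doubly exponential size. Our main tool is a local argument showing that, even then, the unknown functions lie close to a computable space of polynomial dimension.

The paper is organized as follows. Section~\ref{sec:prel} recalls the kernel equation and Section~\ref{sec:spl} develops a calculus of piecewise exponential functions. Section~\ref{sec:disc} solves the discounted problem. Section~\ref{sec:stoc} removes the discount for $G$, and Section~\ref{sec:pi} does so for the stationary distribution. Section~\ref{sec:con} discusses the limits of the results.

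\section{Preliminaries on the kernel equation}\label{sec:prel}
Let $P$ be a matrix indexed by the states $(i,j)$, $i,j\ge0$. It gives to the step $(h,l)\in\{-1,0,1\}^2$ the weight $a_{h,l}$ if $i,j\ge1$, the weight $b_{h,l}$ if $i>j=0$, the weight $b'_{h,l}$ if $j>i=0$, and the weight $o_{h,l}$ at the origin. Steps that leave the quadrant are excluded.

A problem has \emph{size} $L$ if the weights are nonnegative rationals with a common denominator at most $2^L$, and the coordinates that it mentions are less than $2^L$. The required error is $2^{-N}$. We put $n=L+N$, and we may assume that $n$ exceeds any fixed constant. All constants in $O(\cdot)$ are absolute.

Until the end of Section~\ref{sec:disc}, the row sums of $P$ are at most $s=1-\sigma$, where $\sigma\ge2^{-L}$. Let $u$ be the row of $(I-P)^{-1}$ with index $(i_0,j_0)$, so that $\|u\|_1\le1/\sigma$. Define $c=u(0,0)$, $E(x,y)=x^{i_0}y^{j_0}$, and
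\[
F_1(x)=\sum_{i\ge1}u(i,0)x^i,\quad F_2(y)=\sum_{j\ge1}u(0,j)y^j,\quad U=\sum_{i,j\ge1}u(i,j)x^iy^j.
\]
Since $\sum_iiu(i,0)\le\sum_ts^t(i_0+t)$, the derivatives of $F_1$ and $F_1/x$ are bounded by $2^{O(L)}$ in the unit disc, and likewise for $F_2$.

Put $K=1-\sum a_{h,l}x^hy^l$, and define $K_1,K_2,K_0$ in the same way from $b,b',o$. The linear system for $u$ reads
\begin{equation}\label{eq:ker}
KU+K_1F_1(x)+K_2F_2(y)+K_0c=E,\qquad 0<|x|,|y|\le1.
\end{equation}
Write
\[
K=\alpha_0(y)-\alpha_{-1}(y)x^{-1}-\alpha_1(y)x=\beta_0(x)-\beta_{-1}(x)y^{-1}-\beta_1(x)y .
\]
For $x$ on the unit circle $\T$ we have $|\beta_0|\ge|\beta_{-1}|+|\beta_1|+\sigma$. Using the principal square root, set
\[
\Delta=\beta_0\sqrt{1-4\beta_1\beta_{-1}/\beta_0^2},\qquad Y=\frac{2\beta_{-1}}{\beta_0+\Delta},\qquad \widehat Y=\frac{2\beta_1}{\beta_0+\Delta}.
\]
Then $|\Delta|\ge\sigma$ and $K=\frac12(\beta_0+\Delta)(1-Y/y)(1-\widehat Yy)$. By Rouch\'e's theorem, $yK$ has exactly one zero in $|y|<1$, and it has none in $s<|y|<1/s$. Hence $|Y|,|\widehat Y|\le s$, and
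\begin{equation}\label{eq:inv}
\frac1K=\frac1\Delta\Big(\sum_{l\ge0}Y^ly^{-l}+\sum_{l\ge1}\widehat Y^ly^l\Big),\qquad x,y\in\T.
\end{equation}
The root $X(y)$, for $y\in\T$, is defined symmetrically.

\begin{lemma}\label{lem:cone}
Let $y\in\T$, and let $K(\cdot,y)$ have the two finite nonzero roots $x,\tilde x$, with $|\tilde x|\le|x|$. Then $|\tilde x|<1<|x|$, and $\delta=1-\tilde x/x$ satisfies $|1-\delta|\le1-|\delta|/\sqrt2$.
\end{lemma}
\begin{proof}
The first claim has just been shown. For $z=\tilde x/x$, the inequality $|\alpha_0|^2\ge4|\alpha_1\alpha_{-1}|$ means that $|1+z|^2\ge4|z|$. Therefore $|1-z|^2=2+2|z|^2-|1+z|^2\le2(1-|z|)^2$.
\end{proof}

\section{Computing with exponential splines}\label{sec:spl}
An \emph{atom} is a function $p(\theta)e^{\Psi(\theta)}$ restricted to a rational interval $I\subset[-1,1]$, where $p,\Psi\in\mathbb Q(\ii)[\theta]$ and $\re\Psi\le0$ on $I$. A \emph{spline} is a finite sum of atoms. Polynomials are stored as lists of coefficients, so a spline of bit length $m$ is bounded by $2^{O(m)}$, although it may oscillate exponentially many times. We identify $\T$ with two copies of $[-1,1]$ through $x=\pm(1+\ii\theta)/(1-\ii\theta)$.

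A function is \emph{representable} if, given $\nu$, we can compute a spline that approximates it uniformly within $2^{-\nu}$, in time polynomial in $\nu$ and in the length of the data. It is \emph{p-representable} if piecewise polynomials suffice. Both classes are closed under sums, products and conjugation.

Let $\|\cdot\|_W$ denote the sum of the moduli of the coefficients of a polynomial. An interval with midpoint $\theta_0$ and length $h$ is \emph{flat} for $q$ if
\[
\|q(\theta_0+hz)-q(\theta_0)\|_W\le|q(\theta_0)|/2 .
\]

\begin{lemma}\label{lem:flat}
Given a polynomial $q$ and an integer $m$, an interval can be split, in time polynomial in $m$ and in the length of the data, into intervals that are flat for $q$ or shorter than $2^{-m}$.
\end{lemma}
\begin{proof}
Bisect repeatedly, and let $d=\deg q$. If $\theta_0$ is at distance at least $3dh$ from the roots of $q$, then the inequality holds with $e^{1/3}-1<0.4$ in place of $1/2$, and an approximate test detects flatness. So only $O(d^2)$ intervals are split in each generation.
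\end{proof}

On flat intervals we may use power series. Hence, if $f$ is p-representable and $|f|\ge2^{-\poly}$, then $1/f$ and piecewise branches of $\log f$ and $\sqrt f$ are p-representable. In particular, $\Delta^{-1}$, $Y$ and $\widehat Y$ are p-representable.

If $f$ is p-representable and $|f|\le1$, then $f^j$ is representable for $j$ written in binary. Indeed, for $j\le\nu$ we multiply. For $j>\nu$ we use $e^{j\log f}$ where $|f|\ge1/4$, and $0$ where $|f|\le1/2$.

The next lemma relies on the idea behind Levin's quadrature method \cite{levin}.

\begin{lemma}\label{lem:ode}
Given a polynomial $\Phi$, a spline $g$ and an integer $\nu$, the following can be computed in polynomial time.
\begin{enumerate}
\item A spline $y_0$ such that $|y_0'-\Phi'y_0-g|\le2^{-\nu}$ between its breakpoints.
\item A partition of a given interval, and an endpoint $\theta_*$ of each piece, such that $\re(\Phi-\Phi(\theta_*))\le1$ on the piece, and such that $|y'-\Phi'y|\le\varepsilon$ on the piece implies $|y-y(\theta_*)e^{\Phi-\Phi(\theta_*)}|\le6\varepsilon$ there.
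\end{enumerate}
\end{lemma}
\begin{proof}
For 1, let $g=pe^\Psi$ be an atom, and look for $y_0=qe^\Psi$. Apply Lemma~\ref{lem:flat} to $(\Psi-\Phi)'$. On each piece put $\theta=\theta_0+hz$, $|z|\le1/2$. The equation becomes
\[
dq/dz+\beta q=hp,\qquad \beta=h(\Psi-\Phi)'.
\]
We may assume that $\|\beta\|_W\le1$ on the short pieces. Let $m\ge\deg p$ be a parameter.

Suppose that $|\beta(0)|\ge4m$. The piece is then flat, and we solve the equation modulo $z^{m+1}$ in polynomials of degree at most $m$. The operator is $\beta(0)(I+R)$ with $\|R\|_W\le3/4$, so $\|q\|_W\le4h\|p\|_W/|\beta(0)|$. The residual has norm at most $6h\|p\|_W$ and is divisible by $z^{m+1}$. Hence it is at most $3h2^{-m}\|p\|_W$ on the piece.

Otherwise $\|\beta\|_W\le6m$. The solution with $q(0)=0$ is bounded by $he^{6m}\|p\|_W$ for $|z|\le1$, and its Taylor polynomial of degree $O(m)$ gives the same bound on the residual. A polynomially large $m$ proves 1.

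For 2, cut the interval at accurate approximations of the real roots of $\re\Phi'$, so that $\re\Phi$ is monotone on each piece up to an oscillation less than $1$. Choose $\theta_*$ so that $\re(\Phi(\theta)-\Phi(\theta'))\le1$ whenever $\theta'$ lies between $\theta_*$ and $\theta$, and use variation of constants.
\end{proof}

For $|x|<1$, define $(\mathcal Cf)(x)=\frac1{2\pi\ii}\int_\T f(\xi)(\xi-x)^{-1}d\xi$.

\begin{lemma}\label{lem:cauchy}
The integral of a representable function $f$ can be computed within $2^{-\nu}$ in polynomial time. If $\psi$ is p-representable and $|\psi|\le1-2^{-\poly}$, then $(\mathcal Cf)\circ\psi$ is representable.
\end{lemma}
\begin{proof}
The first claim is part 1 of Lemma~\ref{lem:ode} with $\Phi=0$.

For the second claim, we may assume that $f=pe^\Psi$ is an atom on $I$. If $\zeta$ corresponds to $x$ in the chart of $I$, then $d\xi/(\xi-x)=((\theta-\zeta)^{-1}-(\theta+\ii)^{-1})d\theta$. Dividing $p$ by $\theta-\zeta$ reduces the problem to
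\[
C(\zeta)=\int_I\frac{e^{\Psi(\theta)}}{\theta-\zeta}\,d\theta .
\]
Along $\psi$, the function $\zeta$ is p-representable and $\im\zeta\ge2^{-\poly}$. Since $|C'|\le2(\im\zeta)^{-2}$, we may assume that $\zeta$ is piecewise polynomial. Integration by parts gives
\[
C'(\zeta)=\Psi'(\zeta)C(\zeta)+\int_I\frac{\Psi'(\theta)-\Psi'(\zeta)}{\theta-\zeta}e^{\Psi(\theta)}d\theta-\Big[\frac{e^{\Psi(\theta)}}{\theta-\zeta}\Big]_{\partial I}.
\]
Thus $y=C\circ\zeta$ solves $y'=\Phi'y+g$, where $\Phi=\Psi\circ\zeta$ and $g$ is p-representable. Compute $y_0$ by part 1 of Lemma~\ref{lem:ode}, and apply part 2 to $y-y_0$ between the breakpoints. The values $y(\theta_*)$ are given by the first claim.
\end{proof}

We call a function \emph{regular} on a short arc $J\subset\T$ if it is analytic and bounded by $2^{\poly}$ on a disc centred on $J$ whose radius is ten times the length of $J$. By Taylor's theorem, on $J$ it is within $2^{-\nu}$ of a polynomial in $\theta$ of polynomial degree, with coefficients bounded by $2^{\poly}$.

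Power series arithmetic computes this polynomial in polynomial time when the function is built from given algebraic functions by a bounded number of logarithms, primitives, inversions and compositions. If $T$ is a regular function of this kind and $\re T\le\poly$ on $J$, then $e^T$ is representable on $J$.

\section{Solving the discounted problem}\label{sec:disc}
The goal of this section is the following result.

\begin{theorem}\label{th:green}
Let $P$ be as in Section~\ref{sec:prel}, with row sums less than $1$. For a problem of size $L$, any entry of $(I-P)^{-1}$, and the sum of any row over a given rectangle of states, can be computed deterministically within $2^{-N}$ in $(L+N)^{O(1)}$ bit operations.
\end{theorem}

Adding $2^{-N-2L-6}$ to every admissible weight changes $(I-P)^{-1}$ by at most $2^{-N-1}$ in the infinity norm. We may therefore assume that all the weights are positive.

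Then $xyK$ is irreducible over $\mathbb C$. Indeed, $\beta_0^2-4\beta_1\beta_{-1}$ is positive at $x=1$ and negative at a positive zero of $\beta_0$, so it is not a square. The same holds for the discriminant with respect to $x$. In a nontrivial factorization, some factor would have degree one in one of the variables, and the corresponding discriminant would be a square.

\subsection{The defect equation}
Let $\widetilde F_1,\widetilde F_2$ be analytic on the closed unit disc and vanish at $0$, and let $\tilde c\in\mathbb C$. The function
\[
Z(x,y)=E-K_0\tilde c-K_1\widetilde F_1(x)-K_2\widetilde F_2(y)
\]
has no negative powers of $x$ or $y$. Define the \emph{defects}
\[
\varrho_1(x)=Z(x,Y(x)),\qquad \varrho_2(y)=Z(X(y),y),\qquad x,y\in\T.
\]
By \eqref{eq:ker}, they vanish for the exact $F_1,F_2,c$.

Let $v$ be the array that equals $\tilde c$ at the origin, the coefficients of $\widetilde F_1,\widetilde F_2$ on the axes, and the Fourier coefficients of $Z/K$ for $i,j\ge1$. We use the normalized $L^2$ norm on $\T$.

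\begin{lemma}\label{lem:def}
We have $\|v-u\|_2\le18\sigma^{-9/2}(\|\varrho_1\|_2+\|\varrho_2\|_2)$.
\end{lemma}
\begin{proof}
By \eqref{eq:inv}, the coefficient of $y^{-l}$ in $Z/K$ is $Y^l\varrho_1/\Delta$ for $l\ge0$. A symmetric formula holds in $x$. So the part $Z_-$ of $Z/K$ with $i\le0$ or $j\le0$ has norm at most $\sigma^{-3/2}(\|\varrho_1\|_2+\|\varrho_2\|_2)$.

The generating function of $(v-u)(I-P)$ is $-KZ_-$, and $|K|\le2$ on $\T^2$. An entry of $(I-P)^{-1}$ between states at distance $d$ in the maximum norm is at most $s^d/\sigma$. Hence the row sums and the column sums, and so the $2$-norm, of this matrix are at most $9\sigma^{-3}$.
\end{proof}

\subsection{Construction of the trial space}
\begin{proposition}\label{prop:space}
Given $\nu$, we can compute in time $(n+\nu)^{O(1)}$ a list of splines and an integer $\kappa=(n+\nu)^{O(1)}$ with the following property. Some linear combination of the splines, with coefficients at most $2^\kappa$ in modulus, is within $2^{-\nu}$ of $F_1$ in $L^2(\T)$. The same holds for $F_2$.
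\end{proposition}

The proof occupies this subsection and the next. We work on one arc at a time. The list for each arc contains the powers of $\theta$ up to a polynomial degree, so regular terms need not be known. It also contains approximations of the representable functions that occur below.

\medskip\noindent\emph{Choice of the arcs.}
On the curve $K=0$, let $\tilde x=\alpha_{-1}(y)/(\alpha_1(y)x)$ be the second root, and consider the functions
\begin{equation}\label{eq:list}
y,\quad\tilde x,\quad\delta=1-\tilde x/x,\quad y\,\partial_yK,\quad K_r(x,y),\quad K_r(\tilde x,y)\qquad(r=0,1,2).
\end{equation}
By irreducibility, none of them vanishes identically. Each of them, and each reciprocal, satisfies a monic quadratic equation whose coefficients are rational functions of $x$ of bounded degree and bit length $O(n)$. The poles of these coefficients, together with $0$, form a set of $O(1)$ points. This set contains the branch points, because $(y\,\partial_yK)^2=\Delta^2$.

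Remove from $\T$ some arcs of total length at most $\sigma^24^{-\nu-1}$, so that the rest is at distance $2^{-O(n+\nu)}$ or more from these points. On the removed arcs we approximate $F_1$ by $0$. Cover the rest by $O(n+\nu)$ discs, graded geometrically towards the exceptional points. On the doubled discs, the branch $y=Y(x)$ is analytic and the moduli of the functions \eqref{eq:list} lie between $2^{-\lambda}$ and $2^\lambda$. Here $\lambda=O(n+\nu)$, and we take $\lambda\ge\nu+n+\log_2(1/\sigma)$.

The logarithms of these functions have real part $O(\lambda)$, so their derivatives are $O(\lambda)$ divided by the radius. Put $\epsilon=\lambda^{-2}$. A further subdivision leaves polynomially many arcs $J\subset\D(x_0,\ell/1000)$, where $x_0\in\T$ and $2^{-O(\lambda)}\le\ell\le\epsilon$, such that
\[
|f/f(x_0)-1|\le\epsilon\quad\text{on the disc }\D=\D(x_0,\ell),
\]
for every $f$ in \eqref{eq:list}. Let $\delta_0=\delta(x_0)$. We can certify at least one of the two following cases.

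\medskip\noindent\emph{Case I: $|1-\delta_0|>1-0.7|\delta_0|$.}
By Lemma~\ref{lem:cone}, no point of $\D$ has $|x|>1$ and $|Y|=1$. Hence $|Y|<1$ on $\D\cap\{|x|\ge1\}$. On $\D\cap\T$, equation \eqref{eq:ker} gives
\[
F_1+\frac{K_2F_2(Y)+K_0c}{K_1}=g,\qquad g=\frac{E}{K_1}.
\]
The first term is analytic in the part of $\D$ inside $\T$, and the second in the part outside. Both are bounded by $2^{O(\lambda)}$.

Let $J'=\T\cap\D(x_0,\ell/2)$. Cauchy's formula on the two parts of $\D(x_0,\ell/2)$ shows that $F_1=\mathcal C(g1_{J'})+H$ inside $\T$, where $H$ is analytic and bounded by $2^{O(\lambda)}$ on $\D(x_0,\ell/4)$. For $\vartheta=1-2^{-C\lambda}$ with $C$ large, $F_1(x)$ is close enough to $F_1(\vartheta x)$. By Lemma~\ref{lem:cauchy}, the latter is a representable function plus a regular function on $J$.

\medskip\noindent\emph{Case II: $|1-\delta_0|<1-0.69|\delta_0|$.}
Now $|\tilde x|\le(1-\frac23|\delta_0|)|x|$ on $\D$. By Lemma~\ref{lem:cone}, $|Y|\ne1$ on $\D^-=\D\cap\{|x|\le1\}$, and so $|Y|<1$ there. Hence \eqref{eq:ker} applies at both $(x,Y)$ and $(\tilde x,Y)$. We mark the values at the second point with a tilde. Eliminating $F_2(Y)$ yields
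\begin{equation}\label{eq:diff}
F_1(x)=a(x)F_1(\tilde x)+b(x),\qquad x\in\D^-,
\end{equation}
where
\[
a=\frac{K_2\widetilde K_1}{K_1\widetilde K_2},\qquad
b=\frac E{K_1}-\frac{K_2\widetilde E}{K_1\widetilde K_2}-c\,\frac{K_0}{K_1}+c\,\frac{K_2\widetilde K_0}{K_1\widetilde K_2}.
\]
Apart from the unknown constant $c$, each of the four terms of $b$ is the exponential of a known analytic function of modulus $2^{O(\lambda)}$ on $\D$. Each term is itself bounded by $2^{O(\lambda)}$ on $\D^-$.

Suppose that $|\delta_0|\ge\ell\lambda^{-3}$. Split $J$ into $O(\lambda^3)$ arcs of length at most $\min(\ell,|\delta_0|)/100$. On the concentric discs of radius $\min(\ell,|\delta_0|)/2$ we have $|\tilde x|<1$. So $aF_1(\tilde x)$ is regular on these arcs, and \eqref{eq:diff} gives what is needed.

\subsection{The case of a small shift}
It remains to treat Case II when $|\delta_0|\le2\ell\lambda^{-3}$. We use a finite form of the Abel--Plana formula \cite{olver}.

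\begin{lemma}\label{lem:ap}
Let $\im\omega=1$ and $M\ge1$. Let $H$ be analytic on the parallelogram $\Pi=\{\xi+\omega\eta:|\xi|\le\frac12,\ |\eta|\le M\}$, and put $W(z)=H(z+\frac12)-H(z-\frac12)$. Then
\[
H(0)=\int_{-1/2}^{1/2}H(\xi)d\xi+\omega\int_0^M\frac{W(\omega\eta)-W(-\omega\eta)}{1+e^{-2\pi\ii\omega\eta}}\,d\eta+O\Big(e^{-2\pi M}\max_{|\eta|=M}|H|\Big).
\]
\end{lemma}
\begin{proof}
We have $H(0)=\frac1{2\ii}\int_{\partial\Pi}H(z)\cot(\pi z)dz$. Put $k(z)=e^{2\pi\ii z}/(1-e^{2\pi\ii z})$. Write $\frac1{2\ii}\cot\pi z$ as $-\frac12-k(z)$ in the upper half-plane and as $\frac12+k(-z)$ in the lower one. The constants give the first integral, the slanted sides give the second, and the horizontal sides give the error.
\end{proof}

\noindent\emph{Straightening the shift.}
Put $\varphi(x)=\tilde x$. It maps $\D(x_0,\ell/2)$ into $\D$, and $\varphi'=1+O(\epsilon)$ there by Cauchy's estimate. Along the curve $K=0$,
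\[
\frac{dx}{x\cdot y\,\partial_yK}=-\frac{dy}{y\cdot x\,\partial_xK}.
\]
Here $y\,\partial_yK=\pm\Delta(x)$, while $x\,\partial_xK=\alpha_1(y)(\tilde x-x)$ changes sign when the two roots are exchanged. Hence $\varphi'/(\varphi\,\Delta(\varphi))=\pm1/(x\Delta)$. The sign is $+$, because $x$ and $\Delta$ are almost constant on $\D$.

Let $t$ be the primitive of a constant multiple of $1/(x\Delta)$ such that $t(x_0)=0$ and $t(\varphi(x_0))=-1$. Then
\[
t\circ\varphi=t-1,\qquad t'=\frac{1+O(\epsilon)}{x_0\delta_0}.
\]
So $t$ is a conformal coordinate, whose range contains the disc $|t|\le\rho$, where $\rho=0.4\ell/|\delta_0|\ge\lambda^3/5$. The arc $J$ lies in $|t|\le\rho/300$.

Let $\omega$ be the real multiple of $\ii/\delta_0$ with $\im\omega=1$. Since $\re\delta_0>0.69|\delta_0|$, we have $|\omega|<1.5$. The circle $\T$ becomes a curve $\Gamma$ whose direction differs from that of $\omega$ by $O(\epsilon)$, and $\D^-$ lies to its left. Regarding all functions as functions of $t$, we have
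\[
F_1(t)=a(t)F_1(t-1)+b(t)\quad\text{on $\Gamma$ and to its left.}
\]

\medskip\noindent\emph{Removing the coefficient.}
Choose the branch $A=\log a$ for which $|\re(\omega A(0))|\le\pi$. This is possible because adding $2\pi\ii$ to $A$ changes $\re(\omega A)$ by $-2\pi$. Then $A(0)=O(\lambda)$, and $A-A(0)=O(\epsilon)$ for $|t|\le\rho$.

Let $m=M=C\lambda$, where $C$ is a large integer constant. Let $\widehat A$ be the Taylor polynomial of $A$ of degree $m$, so that $A-\widehat A=O(2^{-m})$ for $|t|\le\rho/2$. With $\partial=d/dt$, define the polynomial $S$ by
\[
S(0)=0,\qquad S'=\frac{\partial}{1-e^{-\partial}}\,\widehat A .
\]
Then $S(t)-S(t-1)=\widehat A(t)$. The series in $\partial$ has coefficients of modulus at most $1$. By Bernstein's inequality, $\partial$ has norm at most $2m/\rho\le1/2$ on polynomials of degree $m$ on the disc $|t|\le\rho/2$. Hence $S'=A(0)+O(\epsilon)$ on this disc. It follows that
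\begin{equation}\label{eq:growth}
|e^{S(t)-S(t+\xi+\omega\eta)}|\le2^{O(\lambda)}e^{4|\eta|},\qquad |t|\le\rho/4,\quad|\xi|\le1,\quad|\eta|\le M,
\end{equation}
for real $\xi,\eta$. The function $H=e^{-S}F_1$ satisfies
\begin{equation}\label{eq:H}
H(t)-H(t-1)=e^{-S(t)}\big(b(t)+O(2^{O(\lambda)-m})\big).
\end{equation}
The constants in $O(\lambda)$ here do not depend on $C$.

\medskip\noindent\emph{Reduction to a differential equation.}
Let $t\in J$. Since $\epsilon M$ is small, the parallelogram $t-1+\Pi$ lies to the left of $\Gamma$, at horizontal distance at least $0.4$. Define
\[
y(t)=e^{S(t-1)}\int_{t-3/2}^{t-1/2}H(z)\,dz,\qquad h(t,z)=e^{S(t-1)-S(t-\frac12+z)}\,b(t-\tfrac12+z).
\]
We use Lemma~\ref{lem:ap}, formulas \eqref{eq:growth} and \eqref{eq:H}, the bound $|F_1|\le2^\lambda$, and the inequality $2\pi-4>2$. They give $|y|\le2^{O(\lambda)}$ and
\begin{align}
F_1(t-1)&=y(t)+\omega\int_0^M\frac{h(t,\omega\eta)-h(t,-\omega\eta)}{1+e^{-2\pi\ii\omega\eta}}\,d\eta+O(2^{O(\lambda)-m}),\label{eq:loc}\\
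y'(t)&=S'(t-1)y(t)+h(t,0)+O(2^{O(\lambda)-m}).\label{eq:y}
\end{align}

The integrand in \eqref{eq:loc} is analytic in $\eta$, and bounded by $2^{O(\lambda+M)}$, within distance $1/20$ of $[0,M]$. So a composite interpolatory rule with polynomially many nodes $\eta_k$, independent of $t$, approximates the integral within $2^{-m}$.

For $z=0$ and $z=\pm\omega\eta_k$, the function $h(\cdot,z)$ has the form $h_1+ch_2$, where $h_1,h_2$ are representable on $J$. Indeed, each of its four terms is bounded by $2^{\poly}$ on $J$ and has a known regular logarithm.

Finally, write \eqref{eq:y} in the variable $\theta$, noting that $|dt/d\theta|\le2^{O(\lambda)}$, and replace $S(t(\theta)-1)$ by an accurate polynomial approximation $\Phi$. Apply part 1 of Lemma~\ref{lem:ode} to the two parts of the forcing term, and part 2 to what remains of $y$. This approximates $y$ by a combination of computed splines, with coefficients bounded by $2^{\poly}$.

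Substitute these approximations in \eqref{eq:loc}, and then in \eqref{eq:diff}. The total error on $J$ is $2^{O(\lambda)-m}$, which is less than $2^{-\nu-1}$ if $C$ is large. This proves Proposition~\ref{prop:space}.\qed

\subsection{Minimizing the defect}
\begin{proof}[Proof of Theorem~\ref{th:green}]
Let $\nu=Cn$ with $C$ large, and let $\vartheta=1-2^{-2\nu}$. To each spline $f$ in the list for $F_1$ associate the analytic function
\[
x\,\mathcal C(\bar\xi f)(\vartheta x).
\]
Let $\widetilde F_1$ range over the linear combinations of these functions, and define $\widetilde F_2$ in the same way. Collect their coefficients and $\tilde c$ in a vector $w$ of length $r$.

The operator $\mathcal C$ is a contraction from $L^2$ into the Hardy space $H^2$. So, for some $w$ with entries at most $2^\kappa$, we have $\tilde c=c$ and $\|\widetilde F_k-F_k\|_2=O(2^{-\nu})$ for $k=1,2$. Evaluation at a point of modulus at most $s$ has norm at most $\sigma^{-1/2}$ on $H^2$, and $xK_1$, $yK_2$ are bounded by $2$. Therefore, with $\varepsilon=2^{-\nu-\kappa}/r$, the minimum of
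\[
\mathcal J(w)=\|\varrho_1\|_2^2+\|\varrho_2\|_2^2+\varepsilon^2\|w\|_2^2
\]
is $O(\sigma^{-1}4^{-\nu})$.

The defects are affine in $w$, and their coefficients are representable by Lemma~\ref{lem:cauchy}. By the same lemma we can compute a quadratic function $\widetilde{\mathcal J}$ with rational coefficients such that $|\widetilde{\mathcal J}-\mathcal J|\le\frac12\varepsilon^2(1+\|w\|_2^2)$. We minimize it by solving a linear system exactly. The minimizer satisfies $\mathcal J(w)\le3\min\mathcal J+2\varepsilon^2$. By Lemma~\ref{lem:def}, $\|v-u\|_2\le2^{O(n)-\nu}$, which suffices also for sums over rectangles.

It remains to evaluate $v$. On the axes, its entries are integrals of representable functions. In the interior, split $Z$ into $E-K_0\tilde c-K_1\widetilde F_1$ and $-K_2\widetilde F_2$. The first part contains at most three powers of $y$. By \eqref{eq:inv}, its contribution to $v(i,j)$ is the integral over $x\in\T$ of a representable function. The second part is treated symmetrically. Sums over a rectangle are geometric sums, which we write in closed form after replacing $x^{-1}$ and $y^{-1}$ by $\vartheta'x^{-1}$ and $\vartheta'y^{-1}$, with $1-\vartheta'=2^{-\poly}$.
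\end{proof}

\section{The stochastic case}\label{sec:stoc}
We now return to equation \eqref{eq:qme}, where $\sum a_{h,l}=\sum b_{h,l}=1$.

\begin{theorem}\label{th:G}
For every problem of size $L$, the entry $(G^i)_{jk}$, $i\ge1$, can be computed deterministically within $2^{-N}$ in $(L+N)^{O(1)}$ bit operations.
\end{theorem}

Let $\tau$ be the hitting time of the vertical axis from $(i,j)$. Give the weights $sa_{h,l}$ and $sb_{h,l}$ to the interior and to the horizontal axis, and zero weights to the vertical axis and to the origin. Theorem~\ref{th:green} then computes
\[
G(s)=\mathbb E[s^\tau;\ \text{the walk is absorbed at }(0,k)].
\]
We must bound $G(1)-G(s)$. Moments of $\tau$ are of no help, since they may be infinite.

\begin{lemma}\label{lem:ret}
Let $\xi$ be a measure on $\mathbb Z$ with mass at most $1$ and $\xi(0)\le1-\eta$. Then $\sum_{r>M}\xi^{*r}(h)/r=O((\eta M)^{-1/2})$ for all $h\in\mathbb Z$ and $M\ge1$.
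\end{lemma}
\begin{proof}
Counting the missing mass as a step of length $1$, we find probability weights $w_d$, $d\ne0$, such that $1-\re\hat\xi(\theta)\ge\frac\eta2\sum w_d(1-\cos d\theta)$. For $1/2\le z<1$, a Green function is largest at its starting point, and $\re(1-z\hat\xi)^{-1}\le(1-z\re\hat\xi)^{-1}$. So Jensen's inequality gives
\[
\sum_rz^r\xi^{*r}(h)\le\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{1-z+\frac\eta4(1-\cos\theta)}=O\big((\eta(1-z))^{-1/2}\big).
\]
Hence $\sum_{r\le M}\xi^{*r}(h)=O(\sqrt{M/\eta})$. Now sum over dyadic blocks.
\end{proof}

Put $p=2^{-L}$. Consider a walk on $\mathbb Z$ with steps in $\{-1,0,1\}$, whose nonzero probabilities are at least $p$, and let $\xi$ be its step law. By the hitting time theorem \cite{hk}, its passage time $\tau_h$ to a point $h\ne0$ has law $(|h|/r)\xi^{*r}(h)$. Therefore
\begin{equation}\label{eq:pass}
\mathbb P(T<\tau_h<\infty)=O(|h|(pT)^{-1/2}).
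\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:G}]
We show that $G(1)-G(s)\le2^{-N-1}$ for $\sigma=2^{-Cn}$, except in one case where $G$ is explicit. The difference is the sum, over the paths absorbed at $(0,k)$, of their probability times $1-s^\tau$. By \eqref{eq:pass}, the paths that avoid the horizontal axis before time $\tau$ contribute $O(\sigma T_1+i(pT_1)^{-1/2})$, for any $T_1\ge1$. We consider the other paths.

\medskip\noindent\emph{Degenerate cases.}
Let $a_\uparrow,a_\downarrow,b_\uparrow$ be the total probabilities of moving up or down. If $a_\uparrow=a_\downarrow=0$, we may assume $j=0$. If also $b_\uparrow=0$, then \eqref{eq:pass} applies directly. If $b_\uparrow>0$, the walk leaves the axis for good at a geometric time, and
\[
\mathbb P(T_1+T_2<\tau<\infty)\le(1-p)^{T_1}+O((i+T_1)(pT_2)^{-1/2}),
\]
which suffices. So assume $a_\uparrow+a_\downarrow>0$.

An \emph{excursion} is a path between two consecutive visits to the horizontal axis, for the walk in the half-plane $j\ge0$ without absorption. Let $\xi_s(h)$ be the expectation of $s^{\text{length}}$ over the finite excursions with displacement $h$. We claim that $\xi_1(0)\le1-\eta$, with $\eta=p^4$, unless $b_{0,0}=1$, or $b_\uparrow>0$ and all steps lie on one line $h=\alpha l$.

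The claim is clear if $b_\uparrow=0$. If $b_\uparrow>0$ and $a_\uparrow>a_\downarrow$, an excursion is infinite with probability at least $p^2$. Otherwise $a_\downarrow>0$. If every excursion with at most four steps has zero displacement, then all steps lie on one line. This proves the claim.

If $b_{0,0}=1$, or $\alpha\in\{0,1\}$, a path that visits the horizontal axis is never absorbed afterwards. If $\alpha=-1$, the walk stays on a finite segment. Then $(G^i)_{jk}$ is $1$ when $k=i+j$ and either $a_\uparrow>0$ or $k=1$, and it is $0$ otherwise. From now on, $\xi_1(0)\le1-\eta$.

\medskip\noindent\emph{The middle part of a path.}
Cut a path at its first and last visits to the horizontal axis before time $\tau$, say at the abscissae $i_1$ and $i_2$. The middle part is a sequence of excursions from $i_1$ to $i_2$ whose endpoints are all positive. Let $g_s(i_1,i_2)$ be the total $\xi_s$-weight of all such sequences. Splitting at the first minimum, and using the Spitzer--Baxter identities \cite[Ch.~IV]{spitzer}, we have
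\begin{gather*}
g_s(i_1,i_2)=\sum_{m=1}^{\min(i_1,i_2)}v_s^-(i_1-m)\,v_s^+(i_2-m),\\
\sum_hv_s^-(h)z^h=\exp\sum_{h\ge1}c_s(-h)z^h,\qquad\sum_hv_s^+(h)z^h=\exp\sum_{h\ge0}c_s(h)z^h,
\end{gather*}
where $c_s(h)=\sum_{r\ge1}\xi_s^{*r}(h)/r$. The sequences $v_1^-$ and $e^{-c_1(0)}v_1^+$ are renewal sequences of strict ladder heights, so they are at most $1$. Lemma~\ref{lem:ret} with $M=1/\eta$ gives $e^{c_1(0)}=O(1/\eta)$. Hence $g_1=O(i_1/\eta)$.

Put $\varepsilon=\sup_h(c_1(h)-c_s(h))$. Comparing the exponential series gives $v_1^\pm(h)-v_s^\pm(h)\le(h+1)\varepsilon\sup v_1^\pm$. Therefore
\[
g_1-g_s=O(i_1(i_1+i_2)\varepsilon/\eta).
\]
Moreover, by Lemma~\ref{lem:ret} and \eqref{eq:pass}, for any $M,T_3\ge1$,
\[
\varepsilon\le M\|\xi_1-\xi_s\|_1+O((\eta M)^{-1/2}),\qquad\|\xi_1-\xi_s\|_1=O(\sigma T_3+(pT_3)^{-1/2}).
\]

\noindent\emph{The two ends.}
By \eqref{eq:pass}, the first part is longer than $T_1$ with probability $O(j(pT_1)^{-1/2})$. Otherwise $i_1\le i+T_1$.

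The steps of the last part determine $i_2$. So the total weight of the last parts longer than $T_2$, summed over $i_2$, is at most the weight of the vertical paths from $0$ to $k$ that are longer than $T_2$ and positive in between. This weight is $O((k+1)p^{-3/2}T_2^{-1/2})$, as follows.
\begin{itemize}
\item For $k=0$, apply \eqref{eq:pass} after the first step.
\item For $k\ge1$ and $a_\uparrow>0$, replace the first step by an interior step, at the cost of a factor $1/p$. Reversing the order of the steps gives a first passage to $k$, and \eqref{eq:pass} applies.
\item For $k\ge1$ and $a_\uparrow=0$, the weight is at most $(1-p)^{T_2}/p$.
\end{itemize}
If the last part has length at most $T_2$, then $i_2\le T_2$. Finally, $1-s^\tau$ is at most the sum of the corresponding quantities for the three parts. For $T_1\le T_2$ we obtain
\[
G(1)-G(s)=O\Big(\sigma T_2+\frac{i+j}{\sqrt{pT_1}}+\frac{(i+T_1)(k+1)}{\eta p^{3/2}\sqrt{T_2}}+\frac{(i+T_2)^3\varepsilon}\eta\Big).
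\]
Choosing $T_1,T_2,M,T_3$ and $1/\sigma$, in this order, of the form $2^{O(n)}$ completes the proof.
\end{proof}

\section{An application to the stationary distribution}\label{sec:pi}
Let $P$ be stochastic in all four regions. Two states are \emph{adjacent} if each coordinate differs by at most $1$. We call the walk \emph{locally irreducible} if any state can be reached from any adjacent state in a bounded number of steps. For instance, this holds if all admissible steps parallel to the axes have positive probability. The property depends only on which weights vanish. As there are finitely many patterns, the number of steps is bounded by an absolute constant.

Let $\mu,r^1,r^2,r^0$ be the mean steps in the interior, on the horizontal axis, on the vertical axis, and at the origin. Local irreducibility implies that $r^1_2>0$ and $r^2_1>0$. The classical ergodicity conditions \cite[Ch.~3]{fmm} require one of the following.
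\begin{itemize}
\item[(E1)] We have $\min(\mu_1,\mu_2)<0$. If $\mu_2<0$, then $\det(\mu,r^1)<0$. If $\mu_1<0$, then $\det(r^2,\mu)<0$.
\item[(E0)] We have $\mu=0$, $r^1_1<0$, $r^2_2<0$, and $\sum a_{h,l}Q(h,l)<0$, where
\[
Q(i,j)=-(r^1_2/r^1_1)\,i^2+2ij-(r^2_1/r^2_2)\,j^2 .
\]
\end{itemize}

\begin{theorem}\label{th:pi}
Let the walk be locally irreducible and satisfy {\rm(E1)} or {\rm(E0)}, and let $\pi$ be its stationary distribution. For a problem of size $L$, the probability under $\pi$ of a given state or rectangle can be computed deterministically within $2^{-N}$ in $(L+N)^{O(1)}$ bit operations.
\end{theorem}

\subsection{Nonzero drift}
Let $\pi_s$ be the row of $\sigma(I-sP)^{-1}$ that corresponds to the origin. Under (E1), Theorem~\ref{th:pi} follows from Theorem~\ref{th:green} and the next result. Its proof excludes the existence of two regions that both trap the walk for a long time.

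\begin{proposition}\label{prop:mix}
If the walk is locally irreducible and satisfies {\rm(E1)}, then $\|\pi_s-\pi\|_1\le2^{-n}$ for $\sigma\le2^{-Cn}$, where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
\emph{Step 1: tails.} In this step assume, by symmetry, that $\mu_1<0$. By (E1), there are $\alpha>0$ and $\beta$, of bit length $O(L)$, such that the forms $\ell_1=i-\alpha j$ and $\ell_2=j-\beta i$ satisfy
\[
\ell_1(\mu),\ \ell_1(r^1),\ \ell_2(\mu),\ \ell_2(r^2)\le-2^{-O(L)}.
\]
The form $\ell_3=\frac12(\ell_2+(|\beta|+1)i)$ is at least $(i+j)/2$, and $\ell_3(\mu)\le-2^{-O(L)}$. Put
\[
V=e^{\gamma(|\beta|+2)\ell_1}+e^{\gamma\ell_2}+e^{\gamma\ell_3},
\]
where $\gamma=2^{-O(L)}$ is small enough. In the interior, all three terms have negative drift. On each axis, the largest term has negative drift and exceeds the others by a factor at least $e^{\gamma(i+j)/2}$. Hence $PV\le(1-2^{-O(L)})V+\exp(2^{O(L)})$. So, for some $R=2^{O(n)}$, both $\pi$ and $\pi_s$ give mass at most $\exp(-2^n)$ to the complement of $[0,R]^2$.

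\medskip\noindent\emph{Step 2: two clusters.} Let $\varepsilon=2^{-C_1n}$ and $\sigma\le\varepsilon^2$, where $C_1$ is chosen last. The symbols $\approx$ and $\lesssim$ denote relations that hold up to an error $2^{O(n)}\varepsilon$, with a constant independent of $C_1$.

Suppose that $w=\pi_s-\pi$ has $\|w\|_1>2^{-n}$. We have $\|w-wP\|_1\le2\sigma$. Since $|w|P\ge|wP|$, and $|w|P$ has the same mass as $|w|$, the measures $|w|$, $w^+$ and $w^-$ satisfy the same inequality with $4\sigma$.

Call a state of $[0,R]^2$ \emph{heavy} if $|w|\ge\varepsilon$ there, and call \emph{clusters} the connected components of the heavy set under adjacency. By local irreducibility, $w$ has constant sign on each cluster. The states that are not heavy have total mass $\approx0$. So there are two distinct clusters $\mathcal A,\mathcal B$ with mass at least $2^{-O(n)}$. Let $A$ and $B$ be the restrictions of $|w|$ to them, normalized to probability measures. No step joins two clusters, so
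\[
\|A-AP\|_1\approx0,\qquad\|B-BP\|_1\approx0.
\]

\noindent\emph{Step 3: the clusters are nested.} Take any measure $A'$ on $[0,R]^2$ with $\|A'-A'P\|_1\le\varepsilon'$. Let $m,m_1,m_2,m_0$ be its masses on the four regions. Testing with linear functions gives
\begin{equation}\label{eq:lin}
m\mu+m_1r^1+m_2r^2+m_0r^0=O(R\varepsilon').
\end{equation}
Applying $\ell_1$ and $\ell_2$ to \eqref{eq:lin}, and using local irreducibility for $m$, we get
\begin{equation}\label{eq:mass}
\min(m,\ m_1+m_0,\ m_2+m_0)\ge2^{-O(L)}\|A'\|_1-2^{O(L)}R\varepsilon'.
\end{equation}
Thus each cluster meets both closed half-axes. Paths in different clusters cannot cross. So one cluster, say $\mathcal A$, lies on the side of the origin of every path in $\mathcal B$ that joins the axes. In particular, $m_0^B=0$, and on each axis the points of $\mathcal A$ precede those of $\mathcal B$.

Equation \eqref{eq:lin} for $B$, together with (E1) and \eqref{eq:mass}, shows that $D=\det(r^2,r^1)>0$. We have $Dr^0=\det(r^2,r^0)r^1+\det(r^0,r^1)r^2$ and $r^0\ge0$. If both coefficients were negative, we would get $r^1_1r^2_2\ge r^1_2r^2_1$, that is, $D\le0$. By symmetry, assume that $\det(r^2,r^0)\ge0$. Applying $\det(r^2,\cdot)$ to \eqref{eq:lin} for $A$ and for $B$ yields
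\begin{equation}\label{eq:freq}
m_1^A/m^A\lesssim m_1^B/m^B .
\end{equation}
The remaining steps contradict \eqref{eq:freq}.

\medskip\noindent\emph{Step 4: the width of $\mathcal A$.} Let $a_\pm$ and $b_\pm$ be the probabilities of moving right and left, in the interior and on the horizontal axis. Put $q=a_-/a_+$, so that $q^i$ has zero drift in the interior. Let $i_A$ be the last abscissa of $\mathcal A$ on the horizontal axis. We claim that
\begin{equation}\label{eq:width}
q^{i_A}\ge2^{-O(n)},\qquad q^i\le2^{O(n)}\quad\text{on }\mathcal A.
\end{equation}
If $q<1$, test $B$ with $q^i$. The drift is at most $-2^{-O(L)}$ on the vertical axis and at most $q^{i_A}$ on the horizontal one. So the claim follows from \eqref{eq:mass}.

If $q>1$, let $h$ be the least integer with $q^h\ge2^{C_2n}$. Let $\mathcal S$ be the union of the components of $\mathcal B\cap\{i\le h\}$ that meet the vertical axis. If $\mathcal S$ meets the horizontal axis, then $\mathcal A\subset\{i\le h\}$ and we are done.

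Otherwise, test $B$ with the function that equals $q^{i-h}$ on $\mathcal S$ and $1$ elsewhere. The steps that leave $\mathcal B$ have total mass $\approx0$. Up to these steps, the drift is at most $q^{1-h}$ on the vertical axis, at most $-2^{-O(L)}$ on $\mathcal S\cap\{i=h\}$, and zero on the rest of $\mathcal B$. Hence $B(\mathcal S\cap\{i=h\})\lesssim2^{O(L)}q^{-h}$. This bounds the flow out of $\mathcal S$, and so also the flow into it. Thus the restriction $A'$ of $B$ to $\mathcal S$ has $\|A'-A'P\|_1\lesssim2^{O(L)}q^{-h}$. Its mass is at least $m_2^B\ge2^{-O(L)}$, and it has $m_1+m_0=0$. For large $C_2$, and then large $C_1$, this contradicts \eqref{eq:mass}.

\medskip\noindent\emph{Step 5: comparison.} Let $f=f(i)$ have $f(0)=0$ and increments
\[
d_i=f(i+1)-f(i)=(1+q+\dots+q^{i-1})/a_+,\qquad d_0=0.
\]
Its drift is $1$ in the interior and $0$ for $i=0$. On the horizontal axis it is $-\phi(i)$, where $\phi(i)=b_-d_{i-1}-b_+d_i$. By \eqref{eq:width}, $f\le2^{O(n)}$ on $\mathcal A$ and on the adjacent states. Hence
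\[
m^A\approx\sum_{i\ge1}A(i,0)\phi(i),
\]
and $\phi$ is positive somewhere. Now $\phi(1)\le0$ and $\phi(i+1)-\phi(i)=q^{i-1}(b_--qb_+)/a_+$. It follows that $\phi$ is increasing, and that
\[
\phi(i_A+1)-\phi(i_A)\ge2^{-O(n)},\qquad m^A\lesssim m_1^A\phi(i_A),\qquad m_1^A\ge2^{-O(n)}.
\]

Test $B$ with the function that has increments $d_{\min(i,i_A+1)}$. Its drift is at most $1$ in the interior, $0$ on the vertical axis, and at most $-\phi(i_A+1)$ at the points of $\mathcal B$ on the horizontal axis. Hence $m_1^B\phi(i_A+1)\lesssim m^B$. Therefore
\[
m^A/m_1^A+2^{-O(n)}\lesssim m^B/m_1^B,
\]
which contradicts \eqref{eq:freq} if $C_1$ is large.
\end{proof}

\subsection{Zero drift}
Assume (E0). The drift of $Q$ is constant in each of the four regions, and it is negative in the interior. So $Q$ is not positive semidefinite, which means that $r^1_1r^2_2>r^1_2r^2_1$. Hence $r^1$ and $r^2$ are linearly independent, and some linear form with positive coefficients is negative at both. Adding a multiple of this form to $Q$ gives a function $W$ whose drift is at most $-2^{-O(L)}$ away from the origin.

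Let $\tau_0$ be the first positive time at the origin. It follows that $\mathbb E_z\tau_0\le2^{O(L)}$ for every state $z$ with coordinates less than $2^L$.

The squared increments of $W$ are at most a constant, depending on the walk, times $W+1$. So $W^{1+\epsilon}$ has negative drift outside a finite set, for some $\epsilon>0$. Therefore $Q$ is uniformly integrable along the walk stopped at $\tau_0$.

Optional stopping now applies to $i$, $j$ and $Q$. It gives a nonsingular rational system of three equations for the mean numbers of visits to the interior and to the two axes in a cycle from the origin. This yields $\mathbb E_0\tau_0=1/\pi(0,0)$ exactly.

For a rectangle $\mathcal R$, the ratio $\pi(\mathcal R)/\pi(0,0)$ is the mean number of visits to $\mathcal R$ in a cycle. Discounting changes this number by at most
\[
\sigma T\,\mathbb E_0\tau_0+T^{-1}\,\mathbb E_0\tau_0\max_{z\in\mathcal R}\mathbb E_z\tau_0,
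\]
for any $T\ge1$. This is at most $2^{-N-1}$ for suitable $T$ and $1/\sigma$ of the form $2^{O(n)}$. The discounted number is given by Theorem~\ref{th:green}, applied to the walk killed at the origin and started from the neighbours of the origin. The proof of Theorem~\ref{th:pi} is complete.\qed

\section{Conclusions}\label{sec:con}
The entries of the solution $G$ of \eqref{eq:qme} can be approximated in polynomial time for all nearest-neighbour walks with rational probabilities, as is known for coefficients of finite size. The same holds for discounted Green functions, and for the stationary probabilities of locally irreducible walks under the classical ergodicity conditions.

These are complexity results. We have not optimized the degree of the polynomial or implemented the algorithm, and we do not claim that it outperforms the method of \cite{bm} on problems of moderate size. Theorem~\ref{th:G} concerns single entries, and it does not provide the infinite row sums of $G$ or its limit part. We leave open these two problems, as well as the removal of local irreducibility from Theorem~\ref{th:pi}.

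\begin{thebibliography}{99}
\bibitem{bmm18} D.~A. Bini, S. Massei, B. Meini. Semi-infinite quasi-Toeplitz matrices with applications to QBD stochastic processes. \emph{Math. Comp.} 87 (2018), 2811--2830.
\bibitem{bmmr} D.~A. Bini, S. Massei, B. Meini, L. Robol. A computational framework for two-dimensional random walks with restarts. \emph{SIAM J. Sci. Comput.} 42 (2020). arXiv:1909.11372.
\bibitem{bm} D.~A. Bini, B. Meini. A defect-correction algorithm for quadratic matrix equations, with applications to quasi-Toeplitz matrices. arXiv:2212.09491, 2022.
\bibitem{bmm20} D.~A. Bini, B. Meini, J. Meng. Solving quadratic matrix equations arising in random walks in the quarter plane. \emph{SIAM J. Matrix Anal. Appl.} 41 (2020). arXiv:1907.09796.
\bibitem{dh} J.~G. Dai, J.~M. Harrison. Reflected Brownian motion in an orthant: numerical methods for steady-state analysis. \emph{Ann. Appl. Probab.} 2 (1992), 65--86.
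\bibitem{ewy} K. Etessami, D. Wojtczak, M. Yannakakis. Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems. \emph{Performance Evaluation} 67 (2010), 837--857.
\bibitem{fim} G. Fayolle, R. Iasnogorodski, V. Malyshev. \emph{Random Walks in the Quarter-Plane}. Springer, 1999.
\bibitem{fmm} G. Fayolle, V.~A. Malyshev, M.~V. Menshikov. \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.
\bibitem{hk} R. van der Hofstad, M. Keane. An elementary proof of the hitting time theorem. \emph{Amer. Math. Monthly} 115 (2008), 753--756.
\bibitem{lr} G. Latouche, V. Ramaswami. \emph{Introduction to Matrix Analytic Methods in Stochastic Modeling}. SIAM, 1999.
\bibitem{lt} G. Latouche, P.~G. Taylor. Truncation and augmentation of level-independent QBD processes. \emph{Stochastic Process. Appl.} 99 (2002), 53--80.
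\bibitem{levin} D. Levin. Procedures for computing one- and two-dimensional integrals of functions with rapid irregular oscillations. \emph{Math. Comp.} 38 (1982), 531--538.
\bibitem{olver} F.~W.~J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.
\bibitem{spitzer} F. Spitzer. \emph{Principles of Random Walk}, 2nd ed. Springer, 1976.
\bibitem{sey} A. Stewart, K. Etessami, M. Yannakakis. Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. \emph{J. ACM} 62 (2015).
\end{thebibliography}
\end{document}
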